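# ON THE WORST-CASE RISK OF THE GRENANDER ESTIMATOR OF A DECREASING DENSITY

Claude

*Autonomous unpublished manuscript*

Let $f$ be a decreasing density on $[a;a+L]$, bounded by $H$, and put $S=\operatorname{Log}(HL+1)$. Birgé's histogram, tuned with $a$, $H$ and $L$, has $\mathbb L^1$-risk at most $1.89(S/n)^{1/3}+0.20(S/n)^{2/3}$. We show that the Grenander estimator, which uses only $a$, has risk at most

$$0.919\,(T/n)^{1/3}+12\,(T/n)^{2/3}+0.8\,n^{-1/2}+12\,n^{-1}\operatorname{Log}(nHL+1)$$

for every $n$, where $T\le 15S/8$ is an explicit function of $HL$. The leading term is below $1.14(S/n)^{1/3}$, and for large $S$ it is less than half of Birgé's. When $HL>3/2$, no histogram with nonrandom bins has a worst-case risk asymptotically below $1.29(T/n)^{1/3}$. Because of its remainder terms, our bound improves on Birgé's only when $n/S$ is large. We therefore also give a tuned kernel estimator with risk at most $1.56(S/n)^{1/3}$ for all $n$.

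*Key words and phrases.* Grenander estimator, decreasing densities, nonasymptotic risk bounds, Airy function.

## 1. Introduction

Write $\Theta(a,H,L)$ for the class of decreasing densities carried by $[a;a+L]$ and bounded by $H$, so that $HL\ge1$. An estimator $\hat f_n$ based on $n$ i.i.d. observations has risk $R_n(\hat f_n,f)=\mathbb E_f\int|\hat f_n-f|$. Birgé (1987b) built a histogram with geometrically growing bins whose risk on this class is at most

$$1.89(S/n)^{1/3}+0.20(S/n)^{2/3}.\tag{1.1}$$

The minimax risk exceeds $0.195(S/n)^{1/3}$ when $S\ge1.3$ and $n\ge39S$ [Birgé (1987a)], so what remains at issue is the constant.

Later work has mostly aimed at removing the tuning or at gaining robustness. Birgé (1989) obtained the order $(S/n)^{1/3}$ for the estimator of Grenander (1956), with a larger constant. Baraud, Halconruy and Maillard (2022) studied robust estimators, and Devroye and Hamdan (2022) studied tree-based histograms. We know of no published bound over the whole class with a smaller constant than (1.1).

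For a fixed smooth density much more is known. Put $I(f)=\int|ff'|^{1/3}$. If $f$ is twice continuously differentiable on $[a;a+L]$, with $f>0$ and $f'<0$, then the Grenander estimator satisfies

$$n^{1/3}\int|\hat f_n-f|\longrightarrow(0.655\ldots)\,I(f)\quad\text{in probability}\tag{1.2}$$

[Groeneboom (1985); Groeneboom, Hooghiemstra and Lopuhaä (1999)]. Birgé (1987b) observed that this limit cannot be uniform in $f$, so it gives no upper bound for the worst-case risk.

We shall prove a bound of nearly this size which is uniform, nonasymptotic and free of smoothness assumptions. Define

$$\psi(\rho)=\operatorname{Log}(1+\rho)-\frac{\rho}{1+\rho},\qquad T=\inf_{\rho>0}\Big(1+\frac{HL}{\rho}\Big)^2\psi(\rho),$$

$$\alpha=6^{1/3}\,\frac{\Gamma(2/3)}{\Gamma(1/3)}=0.91849\ldots,\qquad \varepsilon_n=\frac{0.8}{\sqrt n}+\frac{12\operatorname{Log}(nHL+1)}{n}.$$

Our main result is that the Grenander estimator satisfies

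$$\sup_{f\in\Theta(a,H,L)}R_n(\hat f_n,f)\le\alpha(T/n)^{1/3}+12(T/n)^{2/3}+\varepsilon_n.\tag{1.3}$$

In terms of $(S/n)^{1/3}$, the leading constant is below $1.14$ for all $S$ and below $0.92$ for large $S$. When $HL>3/2$, the number $T^{1/3}$ is the supremum of $I$ over the class. In that case $\alpha$ cannot be replaced by $0.65$, and the corresponding constant for histograms with nonrandom bins is at least $1.29$.

Section 2 proves (1.3), and Section 3 deals with adaptation. Section 4 gives the lower bounds and a kernel estimator which improves (1.1) for every $n$.

Several of our tools are classical. The use of the inverse of $\hat f_n$ to express the $\mathbb L^1$-error is due to Groeneboom (1985). Splitting a maximization into two independent one-sided problems goes back to Chernoff (1964), and Airy functions appear in the exact treatment of parabolic drift [Groeneboom (1989)]. What we add is a quadratic functional of the laws of the two one-sided maxima, which can be controlled along the graph of an arbitrary decreasing density.

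## 2. Performance of the Grenander estimator

In this section $a$ is known, and we take $a=0$. The estimator $\hat f_n$ is the left derivative of the least concave majorant of the empirical distribution function on $[0;\infty)$. Call a function $c$ on $[0;H]$ a *scale* if it is continuously differentiable and positive on $(0;H]$, with $c(0)=0$ and $c'(0)>0$.

**THEOREM 1.** *For every $n\ge1$, every $f\in\Theta(0,H,L)$ and every scale $c$,*

$$R_n(\hat f_n,f)\le\frac{2\alpha}{3}\int_{\{f>0\}}\frac{f(x)}{c(f(x))}\,dx+\frac1n\int_0^H\Big[\frac{\alpha c^2(u)/3+3.61\,c(u)}{u}+2.35\,|c'(u)|\Big]du+\varepsilon_n.\tag{2.1}$$

*Consequently (1.3) holds. Moreover $T\le15S/8$, and $T\le(1+1/S)^2(S+\operatorname{Log}S)$ when $S\ge1$.*

We need two lemmas on a Poisson process $N$ with integrable intensity $r$. They use the Mecke and perturbation formulas [Last and Penrose (2017), Chapters 4 and 19]:

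$$\mathbb E\sum_{t\in N}G(t,N)=\int r(t)\,\mathbb E\,G(t,N+\delta_t)\,dt,\tag{2.2}$$

$$\frac{d}{d\theta}\mathbb E_{\theta r}G(N)\Big|_{\theta=1}=\int r(t)\,\mathbb E[G(N+\delta_t)-G(N)]\,dt.\tag{2.3}$$

The first holds for $G\ge0$, and the second when $|G|$ grows at most linearly with the number of points.

In both lemmas, $M$ is the maximum of a process $Z$, $U$ is the first time this maximum is reached, and $q(y)=\mathbb P(M>y)$. Thus $q=1$ on $(-\infty;0)$. The functions $\chi,\chi^*$ on $[0;\infty)$ are bounded, nonnegative and Borel, and satisfy

$$\chi(z)\le\chi^*(y)\quad\text{whenever } z\le y\le z+1.\tag{2.4}$$

**LEMMA 1.** *Let $r$ be a decreasing step function on $(0;\infty)$ with bounded support, and let $Z_t=N((0;t])-t$. Then*

$$\mathbb E[U\chi(M)]\le\int_0^\infty2(y+1)\,q(y)\,\chi^*(y)\,dy.$$

**PROOF.** Put $M^t=\sup_{u\ge t}Z_u$ and $\Psi(y)=\int_0^y\chi$, and suppose first that $\chi$ is continuous. For $b>1$, the variable $\sup_t[N((0;t])-bt]$ has the law of $M$ under the intensity $r(t/b)/b\ge r(t)/b$. Hence

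$$\mathbb E\,\Psi\Big(\sup_t[N((0;t])-bt]\Big)\ge\mathbb E_{r/b}\Psi(M),$$

with equality at $b=1$. Adding a point at $t$ changes $M$ into $\max(M,M^t+1)$. Taking right derivatives at $b=1$ and using (2.3), we get

$$\mathbb E[U\chi(M)]\le\int r(t)\,\mathbb E\Big[\int_M^{M^t+1}\chi(z)\,dz;\ M<M^t+1\Big]dt.$$

Each side integrates $\chi$ against a finite measure, so the inequality extends to Borel $\chi$. Substitute $z=M^t+(y-M^t)^2$, for which $z\le y\le z+1$. By (2.4), it is enough to show that for $y>0$

$$\int r(t)\,\mathbb E[\,y-M^t;\ M\le y<M^t+1\,]\,dt\le(y+1)q(y).\tag{2.5}$$

The variable $M_t=M^t-Z_t$ is independent of the process up to time $t$. It is stochastically decreasing in $t$, because $r$ decreases. Let $q_t$ be its tail function, and let $t$ not be a jump of $r$. Conditioning on the number of points in $(t-\epsilon;t]$ gives, for $z\ge0$,

$$0\le\mathbb E(M_{t-\epsilon}-z)_+-\mathbb E(M_t-z)_+=\epsilon\Big[r(t)\int_0^1q_t(z-v)\,dv-q_t(z)\Big]+o(\epsilon).$$

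So the bracket is nonnegative. Let $\tau=\inf\{t:Z_t>y\}$ and take $z=y-Z_t$ on $\{t<\tau\}$. This yields

$$\mathbb P(t<\tau<\infty)\le r(t)\int_0^1\mathbb P(t<\tau,\ M^t>y-v)\,dv.$$

Also, by (2.2),

$$\mathbb E[N((0;\tau]);\ \tau<\infty]=\int r(t)\,\mathbb P(t<\tau,\ M^t>y-1)\,dt.$$

Integrate the first relation in $t$ and subtract it from the second:

$$\mathbb E[Z_\tau;\ \tau<\infty]\ge\int r(t)\int_0^1\mathbb P(t<\tau,\ y-1<M^t\le y-v)\,dv\,dt.$$

Since $\{t<\tau,\ M^t\le y\}=\{M\le y\}$, the right side is the left side of (2.5). Finally $Z_\tau\le y+1$, which proves (2.5). □

**LEMMA 2.** *Let $r\ge1$ be an increasing step function on $[0;t_0]$, and let $Z_t=t-N([0;t))$ for $0\le t\le t_0$. Then*

$$\mathbb E[U\chi(M)]\le\int_0^\infty2y\,q(y-1)\,\chi^*(y)\,dy.$$

**PROOF.** Let $\tau_y$ be the first time at which $Z=y$. As $Z$ has no upward jumps, $\tau_y$ is finite exactly when $M\ge y$, and then $\tau_y-N([0;\tau_y))=y$. For $y>0$ and $i=0,1$, put $p_i(t)=\mathbb P(t<\tau_y,\ M\ge y+i)$. By (2.2),

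$$y\,\mathbb P(M\ge y)=\int_0^{t_0}(p_0-rp_1)\,dt.$$

Fix $t$ and let $\theta=2\operatorname{Log}r(t)$. For $u\ge t$,

$$\theta-r(u)(1-e^{-\theta})\le2\operatorname{Log}r(t)-r(t)+1/r(t)\le0,$$

so $e^{\theta Z}$ is a supermartingale after time $t$. The Markov property at $\tau_y$ and the maximal inequality give $p_1\le r^{-2}p_0\le p_0/(2r-1)$. Equivalently, $p_0-p_1\le2(p_0-rp_1)$. Integration gives

$$\mathbb E[\tau_y;\ y\le M<y+1]\le2y\,\mathbb P(M\ge y).\tag{2.6}$$

Let $0<w\le1$. The process restarted at $\tau_{(i-1)\delta}$ again satisfies the hypotheses of the lemma. Applying (2.6) to it with $y=\delta$ gives

$$\mathbb E[\tau_{i\delta}-\tau_{(i-1)\delta};\ i\delta\le M<w]\le2\delta.$$

Sum over $1\le i<w/\delta$. Since $\tau_{\delta\lfloor M/\delta\rfloor}\to U$ as $\delta\to0$, Fatou's lemma gives $\mathbb E[U;\ M<w]\le2w$.

For $y>1$, split $U$ at $\tau_{y-1}$. Apply (2.6) to the first part, and the last bound with $w=1$ to the second. Thus, for all $y>0$,

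$$\mathbb E[U;\ y-1\le M<y]\le2y\,\mathbb P(M\ge y-1).$$

Multiply by $\chi^*(y)$, integrate in $y$ and use (2.4). □

We also need a test function. Let $K(y)=\operatorname{Ai}(2^{1/3}y)/\operatorname{Ai}(0)$ for $y\ge0$, and $K(y)=1$ for $y<0$. On $[0;\infty)$ it is positive, decreasing and convex, with $K''=2yK$ and $K'(0^+)=-\alpha$. Multiply the differential equation by $K$, $yK'$ and $K'$ in turn, and integrate. This gives

$$\int_0^\infty K'^2=\frac{2\alpha}3,\qquad\int_0^\infty2yK^2=\frac\alpha3,\qquad\int_0^\infty K^2=\frac{\alpha^2}2.\tag{2.7}$$

From $\int_0^\infty\operatorname{Ai}=1/3$ and convexity we also have

$$\int_0^\infty K=0.745\ldots<\frac34,\qquad yK(y)\le\frac12\int_0^{2y}K<\frac38\quad(y\ge0).\tag{2.8}$$

**PROOF OF THEOREM 1.**

*Step 1. Reduction to a Poisson process.* The risk is $\mathbb L^1$-continuous in $f$, and $u/c(u)$ is bounded and continuous on $(0;H]$. By averaging $f$ over fine partitions of its support, it suffices to prove (2.1) for step functions. So let $nf=A_j$ on $(s_{j-1};s_j]$, where $0=s_0<\dots<s_m\le L$ and $A_1>\dots>A_m>0$, and let $f=0$ beyond $s_m$. Denote by $s(A)$ the length of $\{nf>A\}$.

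Extend the sample to an infinite one. Let $\xi$ be the point process of the first $\nu$ observations, where $\nu$ is an independent Poisson variable with mean $n$. It is a Poisson process with intensity $nf$. Let $\hat\lambda$ be the slope of the least concave majorant of $t\mapsto\xi((0;t])$. The interval $\{\hat\lambda>A\}$ has length $V(A)$, the first maximizer of $\xi((0;t])-At$. Hence

$$\int|\hat\lambda-nf|=\int_0^\infty|V(A)-s(A)|\,dA.$$

Adding a point can only increase $V$, and therefore $\hat\lambda$, while it raises $\int\hat\lambda$ by one. Thus $\int|\hat\lambda-n\hat f_n|=|\nu-n|$. Since $\mathbb E|\nu-n|=2n^{n+1}e^{-n}/n!\le(2n/\pi)^{1/2}$,

$$nR_n(\hat f_n,f)\le\int_0^\infty\mathbb E|V(A)-s(A)|\,dA+0.8\sqrt n.\tag{2.9}$$

For $s\ge0$ and $A>0$, define the independent variables

$$M_+=\max_{u\ge0}\,[\xi((s;s+u])-Au],\qquad M_-=\max_{0\le u\le s}\,[Au-\xi((s-u;s])].$$

Let $U_\pm$ be their first maximizers and $q_\pm$ their tail functions. With $c=c(A/n)$, put

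$$K_c(y)=K(y/c),\qquad k(y)=\int_0^1K_c(y-v)\,dv,\qquad h=2k-1,$$

so that $h=1$ on $(-\infty;0]$. Our functional is

$$\Phi(s,A)=J(q_+)-J(q_-),\qquad\text{where } J(q)=\int_0^\infty\big(\tfrac12q^2-hq\big)\,dy.$$

We follow $\Phi$ along the staircase formed by the graph of $nf$ and its vertical segments, from $(s_m,0)$ to $(0,nH)$. At the starting point $\Phi$ has limit $0$, because on the first segment $M_+=0$ and $M_-\le AL$.

*Step 2. Horizontal segments.* Let $A=A_j$ and $s_{j-1}\le s\le s_j$. In this step, expansions of tail functions hold in $\mathbb L^1(0;\infty)$, uniformly in $s$.

Move $s$ to the left by $\epsilon/A$, and write $q=q_+$. If no point of $\xi$ is crossed, $M_+$ becomes $(M_+-\epsilon)_+$. If one point is crossed, it becomes $M_++1+O(\epsilon)$. So $q$ becomes

$$q(\cdot+\epsilon)+\epsilon d+O(\epsilon^2),\qquad d(y)=q(y-1)-q(y).$$

Here $d$ is the density of $M_+$ plus an independent uniform variable on $[0;1]$. The shift alone changes $J$ by

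$$\int_0^\epsilon\big(q-\tfrac12q^2\big)+\epsilon\int_0^\infty h'q+O(\epsilon^2)\le\epsilon\big[\mathbb Eh(M_+)-\tfrac12\big]+O(\epsilon^2).$$

The term $\epsilon d$ adds $\epsilon\int(q-h)d+O(\epsilon^2)$. Now

$$\int qd=\tfrac12-\tfrac12\int d^2,\qquad\mathbb Eh(M_+)=\int[2K_c(y-1)-1]\,d(y)\,dy.$$

The coefficient of $\epsilon$ in the increase of $J(q_+)$ is therefore at most

$$2\int[K_c(y-1)-k(y)]\,d(y)\,dy-\tfrac12\int d^2\le2\|K_c(\cdot-1)-k\|_2^2.$$

Next move $s$ to the right by $\epsilon/A$, and write $q=q_-$. Then $M_-$ becomes $M_-+\epsilon$ if no point is crossed, and $(M_--1)_++O(\epsilon)$ if one is crossed. So $q$ becomes

$$q(\cdot-\epsilon)-\epsilon d+O(\epsilon^2),\qquad d(y)=q(y)-q(y+1).$$

This time $d$ is the density on $\mathbb R$ of $M_-$ minus a uniform variable. The coefficient of $\epsilon$ in the increase of $J(q_-)$ is

$$\tfrac12-\mathbb Eh(M_-)-\int_{\mathbb R}(q-h)d,$$

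where we used $q=h$ on $(-\infty;0)$. We have $\int_{\mathbb R}qd=\frac12+\frac12\int d^2$ and $\mathbb Eh(M_-)=\int(2K_c-1)d$. So the coefficient equals

$$2\int(k-K_c)d-\tfrac12\int d^2\le2\|k-K_c\|_2^2.$$

By Minkowski's inequality, both $\|K_c(\cdot-1)-k\|_2$ and $\|k-K_c\|_2$ are at most $\int_0^1v\|K_c'\|_2\,dv=\frac12\|K_c'\|_2$. By (2.7), each of the two coefficients is then at most $\alpha/(3c)$. Summing over small steps gives

$$\Phi(s_{j-1},A_j)-\Phi(s_j,A_j)\le\frac{2\alpha}{3}\,\frac{A_j(s_j-s_{j-1})}{c(A_j/n)}.\tag{2.10}$$

*Step 3. Vertical segments.* Now $s=s(A)$ is fixed, and all statements hold for almost every $A$. The maximizer $V(A)$ is a.s. unique, and

$$|V(A)-s|=U_+1_{\{M_-<M_+\}}+U_-1_{\{M_+<M_-\}}.$$

By independence,

$$\mathbb E|V(A)-s|\le\mathbb E[U_+(1-q_-(M_+))]+\mathbb E[U_-(1-q_+(M_-))].\tag{2.11}$$

The variables $M_\pm$ are piecewise linear in $A$, with derivatives $\mp U_\pm$, and $U_++U_-\le L$. If $M'$ is an independent copy of $M$, then

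$$J(q)=\tfrac12\,\mathbb E\min(M,M')-\mathbb E\int_0^Mh.$$

Hence $\Phi$ is locally Lipschitz in $A>0$. When we differentiate, the ties $M_\pm=M'_\pm$ make a nonpositive contribution to $\partial_A\Phi$, because $M_+$ decreases and $M_-$ increases with $A$. Therefore

$$\partial_A\Phi\le\sum_\pm\mathbb E\big[U_\pm\,(h-q_\pm)(M_\pm)\big]+\int_0^\infty|\partial_Ah|\,dy.$$

Since $k$ increases with $c$ and $\int_0^\infty k=\frac12+c\int_0^\infty K$, the last integral is at most $1.5|c'(A/n)|/n$. Put $\sigma=q_++q_-$ and $\chi=(2k-\sigma)_+$. Adding (2.11), we obtain

$$\mathbb E|V(A)-s|+\partial_A\Phi\le D(A)+\frac{1.5\,|c'(A/n)|}{n},\qquad D(A)=\sum_\pm\mathbb E[U_\pm\chi(M_\pm)].\tag{2.12}$$

The purpose of the quadratic term in $J$ is to make the same weight $\chi$ appear for both signs.

After time is multiplied by $A$, Lemma 1 applies to $(M_+,AU_+)$ and Lemma 2 to $(M_-,AU_-)$. The function $\chi^*(y)=(2k(y-1)-\sigma(y))_+$ satisfies (2.4), and $\sigma(y)\chi^*(y)\le k^2(y-1)$. Hence

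$$\begin{aligned}AD(A)&\le\int_0^\infty2(y+1)\,\sigma\chi^*\,dy+\int_0^\infty2y\,[q_-(y-1)-q_-(y)]\,\chi^*\,dy\\&\le\int_0^\infty2(y+1)\,k^2(y-1)\,dy+4\sup_{y>0}\,y\,k(y-1).\end{aligned}$$

Now $k(y-1)=\int_1^2K_c(y-b)\,db$. By (2.7) and (2.8),

$$\int_0^\infty2(y+1)K_c^2(y-b)\,dy=b^2+2b+(b+1)\alpha^2c+\frac{\alpha c^2}{3},\qquad yK_c(y-b)\le b+\frac{3c}8.$$

Jensen's inequality then gives

$$AD(A)\le\frac{\alpha c^2}3+\Big(\frac{5\alpha^2}2+\frac32\Big)c+\frac{34}3.$$

We also have $D(A)\le2L$. Therefore

$$D(A)\le\frac{\alpha c^2/3+3.61\,c}{A}+\min\Big(2L,\frac{12}A\Big).\tag{2.13}$$

*Step 4. Summation.* For $A>nH$ we have $s(A)=0$, and $\int_{nH}^\infty V(A)\,dA$ is the value of $M_+$ at $(0,nH)$. With all functions taken at that point,

$$\int_{nH}^\infty\mathbb EV(A)\,dA-\Phi(0,nH)=\int_0^\infty\big(2kq_+-\tfrac12q_+^2\big)\le2\int_0^\infty k^2\le1+\alpha^2c(H).$$

Add to this the inequalities (2.10) and the integral of (2.12) over $(0;nH)$. The values of $\Phi$ cancel. Then use (2.13), together with $c(H)\le\int_0^H|c'|$, $1.5+\alpha^2<2.35$ and

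$$1+\int_0^{nH}\min(2L,12/A)\,dA\le1+12\operatorname{Log}(1+nHL/2)\le12\operatorname{Log}(1+nHL).$$

In view of (2.9), this proves (2.1).

*Step 5. Choice of the scale.* Fix $\rho>0$, and write $\beta=1+HL/\rho$, $p=\rho/(1+\rho)$ and $\psi=\psi(\rho)$. Take

$$c(u)=\frac{\gamma u}{u+H/\rho},\qquad\gamma=(n\beta/\psi)^{1/3}.$$

Then

$$\int_{\{f>0\}}\frac{f}{c(f)}\le\frac\beta\gamma,\qquad\int_0^H\frac{c^2}{u}=\gamma^2\psi,\qquad\int_0^H\frac cu=\gamma(\psi+p),\qquad\int_0^H|c'|=\gamma p.$$

So (2.1) gives

$$R_n(\hat f_n,f)\le\alpha\Big(\frac{\beta^2\psi}n\Big)^{1/3}+\frac{3.61\psi+5.96p}{\beta\psi}\Big(\frac{\beta^2\psi}n\Big)^{2/3}+\varepsilon_n.$$

We have $\beta\ge1/p$ and $\psi\ge p^2/2+p^3/3$. The middle coefficient is thus at most $3.61p+11.92/(1+2p/3)$. This convex function of $p$ is below $12$ at both $0$ and $1$. Taking the infimum over $\rho$ proves (1.3).

For $S\ge1$, the choice $\rho=HLS$ gives the second bound on $T$. For the first, put $B=HL$ and take $\rho=4B$. It suffices to check that $1.2\operatorname{Log}(1+B)-\psi(4B)>0$ for $B\ge1$. The derivative of this function has the sign of $8B^2-16B+3$. Its minimum is therefore at $B=1+\sqrt{10}/4$, where its value exceeds $0.009$. □

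**REMARKS.**

(i) The function $K$ minimizes $\int_0^\infty(K'^2+2yK^2)$ subject to $K(0)=1$, and the minimum is $\alpha$. Another test function would not improve the leading constant in this proof.

(ii) The remainder terms are generous. The bound (1.3) is smaller than (1.1) when $n\ge10^5S$, but not for moderate values of $n/S$. Proposition 2 covers that range.

## 3. Adaptive estimation

The scale $c$ enters the analysis but not the estimator. It may therefore be fitted to the shape of the density. This gives a version of the upper bound in (1.2) which is stable under nonsmooth perturbations, at the cost of a factor smaller than $1.41$.

**COROLLARY 1.** *Let $f\in\Theta(0,H,L)$ be positive, with a continuous negative derivative, on $[0;L]$. For every sequence $f_n\in\Theta(0,H,L)$ converging to $f$ in $\mathbb L^1$,*

$$\limsup_n\,n^{1/3}R_n(\hat f_n,f_n)\le\alpha\,I(f).$$

**PROOF.** Apply (2.1) with $c=n^{1/3}c_0$, where $c_0$ is a fixed scale. Since $u/c_0(u)$ extends continuously to $[0;H]$, the upper limit is at most

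$$\frac{2\alpha}3\int_0^L\frac{f}{c_0(f)}\,dx+\frac\alpha3\int_0^H\frac{c_0^2(u)}u\,du.$$

On the range of $f$, define $c_*$ by $c_*(f)=(f^2/|f'|)^{1/3}$. Choose scales $c_0$ which converge uniformly to $c_*$ on this range, and for which the integral of $c_0^2(u)/u$ outside it tends to $0$. Both integrals above then tend to $I(f)$. □

Suppose now that $a$ is unknown as well. Let $X_{(1)}$ be the smallest observation. Let $\hat h_n$ be the Grenander estimator computed from the other $n-1$ observations, with origin $X_{(1)}$.

**THEOREM 2.** *Let $B_n$ denote the right side of (1.3). For $n\ge3$ and $f\in\Theta(a,H,L)$,*

$$R_n(\hat h_n,f)\le\frac n{n-2}\,B_{n-1}+\frac2{n+1}.$$

**PROOF.** Put $W=\int_{X_{(1)}}^\infty f$, so that $\mathbb P(W\le w)=w^n$. Given $X_{(1)}$, the other observations form a sample from the density $g=W^{-1}f\,1_{(X_{(1)};\infty)}$. This density belongs to $\Theta(X_{(1)},H/W,L)$.

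Replacing $H$ by $H/W$ multiplies $T$, and also each term of $B_{n-1}$, by at most $W^{-2}$. Moreover $\int|f-g|=2(1-W)$. The result follows from $\mathbb EW^{-2}=n/(n-2)$ and $\mathbb E(1-W)=1/(n+1)$. □

## 4. Comparison with histograms and kernel estimators

We first show that no choice of fixed bins reaches the leading term of (1.3). Again $a=0$.

**PROPOSITION 1.** *Assume $HL>3/2$ and write $\Theta=\Theta(0,H,L)$. Then $\sup_\Theta I(f)=T^{1/3}$, and the Grenander estimator satisfies*

$$\liminf_n\,n^{1/3}\sup_\Theta R_n(\hat f_n,f)>0.65\,T^{1/3}.$$

*If $\tilde f_n$ is the histogram on any nonrandom finite partition of $[0;L]$ into intervals, which may depend on $n$, $H$ and $L$, then*

$$\liminf_n\,n^{1/3}\sup_\Theta R_n(\tilde f_n,f)\ge\Big(\frac{27\,T}{4\pi}\Big)^{1/3}>1.29\,T^{1/3}.$$

**PROOF.** Keep the notation of Step 5 and put $b=H/\rho$. For $f\in\Theta$, Hölder's inequality gives

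$$I^3(f)\le\Big(\int_0^L(f+b)\Big)^2\int_0^L\frac{f|f'|}{(f+b)^2}\le\beta^2\psi.$$

Hence $I^3(f)\le T$. The ratio $\rho p^2/(2\psi-p^2)$ tends to $3/2$ as $\rho\to0$ and to infinity as $\rho\to\infty$. Choose $\rho$ so that it equals $HL$. Put $C=(\psi-p^2/2)^{-1}$, and let $f^*$ be the inverse of

$$u\mapsto C\int_u^Hv(v+b)^{-3}\,dv,\qquad0\le u\le H.$$

Its support has length $Cp^2/(2b)=L$, and its integral is $C(\psi-p^2/2)=1$. Since $C\psi=\beta$, we get $I^3(f^*)=C^2\psi^3=\beta^2\psi\ge T$.

Restrict $f^*$ to $[0;L-\delta]$, which removes a mass $o(\delta)$. Then renormalize it and dilate it to $[0;L]$. For small $\delta$ we obtain a smooth density $f$ with $f>0$, $f'<0$ and $f(0)<H$, and $I(f)$ is arbitrarily close to $T^{1/3}$. The assertion about $\hat f_n$ follows from (1.2) and Fatou's lemma.

For the histograms, fix such an $f$. We work along a subsequence which attains the lower limit, and we may assume that this limit is finite. The largest bin length then tends to $0$, since otherwise the error at $f$ would not.

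Put $z_i=iL/m$ and $d_i=f(z_{i-1})-f(z_i)$ for $1\le i\le m$. In $[z_{i-1};z_i]$, select a longest bin among those contained in it, and call its length $l_i$. On $[z_{i-1};z_i]$, define $g$ to be $wf(z_{i-1})$ to the left of the midpoint of this bin and $wf(z_i)$ to its right. The normalizing factor satisfies $w=1+O(1/m)$ uniformly in $n$. Hence $g\in\Theta$ for large $m$.

On the selected bin, the error at $g$ is at least $wd_il_i/2$. On every other bin contained in $[z_{i-1};z_i]$, the density $g$ is constant. Such a bin contributes $n^{-1}\mathbb E|Y-n\theta|$ to the risk, where $\theta$ is its probability and $Y$ is binomial $(n,\theta)$. Given $\eta>0$, there is $\eta'>0$ such that, for all small $\theta$,

$$\mathbb E|Y-n\theta|\ge\min\{(1-\eta)(2n\theta/\pi)^{1/2},\ \eta'n\theta\}.$$

Indeed, use the normal approximation when $n\theta$ is large, and the event $\{Y=0\}$ otherwise. For large $n$, these other bins have total length at least $(1-\eta)L/m$. Together they contribute at least

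$$(1-\eta)\frac Lm\,\min\Big\{(1-\eta)\Big(\frac{2wf(z_i)}{\pi nl_i}\Big)^{1/2},\ \eta'wf(z_i)\Big\}.$$

The risk tends to $0$, so the first term is eventually the minimum. The inequality $Pl+Ql^{-1/2}\ge3(PQ^2/4)^{1/3}$ now gives

$$R_n(\tilde f_n,g)\ge(1-\eta)^{4/3}w^{2/3}\Big(\frac{27}{4\pi n}\Big)^{1/3}\sum_{i=1}^m\big[d_i\,f(z_i)\,(L/m)^2\big]^{1/3}.$$

The sum tends to $I(f)$ as $m\to\infty$. Let $n\to\infty$, then $m\to\infty$ and $\eta\to0$, and finally $\delta\to0$. □

When $H$ and $L$ are known, (1.1) can be improved at every sample size. We keep Birgé's logarithmic scale but replace his bins by a triangular kernel. The result is a transformed kernel estimate in the sense of Devroye and Györfi (1985).

**PROPOSITION 2.** *For every $n\ge1$ and $\rho>0$, there is an explicit estimator, depending on $H$ and $L$, whose risk on $\Theta(0,H,L)$ is at most*

$$\Big[\frac3{2n}\Big(1+\frac{3HL}{2\rho}\Big)\operatorname{Log}(1+\rho)\Big]^{1/3}.$$

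*For $\rho=HL$ this equals $(15S/(4n))^{1/3}<1.56(S/n)^{1/3}$.*

**PROOF.** Put $b=L/\rho$, $\ell=\operatorname{Log}(1+\rho)$, $v=1+3Hb/2$ and $\delta=(3\ell/(2nv^2))^{1/3}$. The claimed bound is $v\delta$. If $\delta\ge1$, the zero estimator achieves it.

Otherwise, let $\zeta$ have the symmetric triangular density $\phi$ on $[1-\delta;1+\delta]$. The variables $Y_i=X_i+b$ have density $g=f(\cdot-b)$. We estimate $g$ on $[b;b+L]$ by

$$\hat g(y)=\frac1n\sum_{i=1}^n\frac{Y_i}{y^2}\,\phi\Big(\frac{Y_i}y\Big),$$

and by $0$ elsewhere. On this interval its mean is $Pg(y)=\mathbb E[\zeta g(y\zeta)]$.

The operator $P$ changes $1_{(0;t]}$ by $t\,\mathbb E(\zeta-1)_+=t\delta/6$ in $\mathbb L^1(0;t)$, and by the same amount in $\mathbb L^1(t;\infty)$. Write

$$g=\int1_{(0;t]}\,\mu(dt)-f(0^+)\,1_{(0;b]},$$

where $\mu\ge0$ and $\int t\,\mu(dt)\le1+Hb$. The bias on $[b;b+L]$ is then at most $(1+Hb)\delta/3+Hb\delta/6=v\delta/3$.

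By the Cauchy–Schwarz inequality,

$$\Big(\mathbb E\int_b^{b+L}|\hat g-Pg|\Big)^2\le\ell\int_b^{b+L}y\operatorname{Var}\hat g(y)\,dy\le\frac\ell n\int z\phi^2(z)\,dz=\frac{2\ell}{3n\delta}=\Big(\frac{2v\delta}3\Big)^2.$$

The two contributions add up to $v\delta$. □

## 5. Concluding remarks

— For $HL>3/2$, every limit point of the worst-case risk of the Grenander estimator, divided by $(T/n)^{1/3}$, lies between $0.65$ and $0.919$. We have not determined the exact value, and we do not claim that this estimator is asymptotically minimax.

— Proposition 1 concerns bins chosen before the data are seen. The Grenander estimator is itself a histogram with random bins. Thus, for $HL>3/2$ and large $n$, letting the data choose the bins lowers the worst-case risk by more than a quarter, even against a statistician who knows $H$ and $L$.

— The last two terms of (1.3) come from Poissonization, the unit jumps of the counting process and the variation of the scale. A direct treatment of the fixed sample size might reduce them and make the bound useful for smaller $n$.
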